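# The Price of Probabilistic Reward Machines in Reward-Free Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes of reward-free exploration are needed to plan for every reward machine of a given size. Consider an environment with $O$ observations, $A$ actions, horizon $H$ and a fixed labeling function with $E$ labels. For machines with $Q$ states and small $\epsilon$, the minimax number of episodes is $\widetilde\Theta(OA\min\{O,d\}H^2/\epsilon^2)$. Here $d=EQ$ for deterministic machines, $d=EQ\min\{Q,H\}$ for probabilistic machines whose state the agent sees, and $d=EQ\min\{Q,H^2\}$ when that state is hidden. Lin and Zhang (2024) showed that, for one machine given in advance, regret depends only logarithmically on $Q$ and randomness in the machine costs nothing extra. Our lower bounds show that neither property extends to their reward-free setting. To our knowledge, this is the first separation between probabilistic and deterministic machines in the cost of learning the environment. One algorithm attains all three rates. It also improves their bound for arbitrary non-Markovian rewards with return at most $G$ from $\widetilde O(O^5A^3H^2G^2/\epsilon^2)$ to the optimal $\widetilde O(O^2AG^2/\epsilon^2)$.

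## 1 Introduction

Many tasks are judged by the order in which things happen. A hospital robot, for example, may have to collect a prescription, fetch the drug and only then visit the ward. A reward machine (Icarte et al., 2018) describes such a task by a finite automaton that reads the events detected by the robot. A Probabilistic Reward Machine (PRM; Dohmen et al., 2022) may also move at random, which can model a pharmacy that is sometimes out of stock.

Lin and Zhang (2024) proved two results in this setting. For one known PRM, they bound the regret over $T$ steps with a leading term $\widetilde O(\sqrt{HOAT})$. This is also the optimal rate for Deterministic Reward Machines (DRMs), and the machine's size enters only through a logarithm. They further show that $\widetilde O(O^5A^3H^2G^2/\epsilon^2)$ episodes of reward-free exploration suffice to plan for all non-Markovian rewards at once.

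The usual use of reward machines lies between these two cases. The robot's event detectors are fixed, while its machine is written and revised later, often after the data have been examined. The data should then serve all machines of moderate size over those events. How many episodes does this take, and does it matter whether the machines are probabilistic?

We prove matching lower and upper bounds of order $OA\min\{O,d\}H^2/\epsilon^2$, up to logarithms, for $\epsilon\le cH\min\{1,d/O\}$.

| Machines with $Q$ states over $E$ labels | $d$ |
|---|---|
| Deterministic | $EQ$ |
| Probabilistic, state visible | $EQ\min\{Q,H\}$ |
| Probabilistic, state hidden | $EQ\min\{Q,H^2\}$ |

Counting parameters does not explain the last two rows, since both classes have about $EQ^2$ parameters. What matters is how many stored bits can be made retrievable within one episode. Our lower bounds construct machines that store this many bits. Our upper bound shows that no machine can do better, by compressing value iteration into a short list of corrections.

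## 2 Related Work

**Reward machines.** Bourel et al. (2023) give regret bounds for DRMs under the average-reward criterion, and Bourel et al. (2024) treat PRMs with unknown transitions. The closest work is Lin and Zhang (2024). We use their model, their notion of approximate planner and their function $W$, the value conditioned on the next observation. The deterministic row of our table parallels the VC dimension of finite automata, which is of order $EQ\log Q$ (Ishigami and Tani, 1997).

**Reward-free exploration.** Jin et al. (2020) introduced the problem for Markovian rewards and proved a lower bound of $\Omega(O^2AH^2/\epsilon^2)$. Zhang, Du and Ji (2021) matched it for time-homogeneous transitions. For time-dependent transitions, see Ménard et al. (2021) and Ridel and Cohen (2026). Chen, Mei and Bai (2022) study the related goal of learning the trajectory law of every policy in general model classes.

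For a finite family of Markovian rewards, the cost grows with the logarithm of the family's size (Zhang, Ma and Singla, 2020; Li et al., 2023; Chen and Zhang, 2026). Those lower bounds do not concern rewards generated by small automata over fixed labels. A union bound over discretized PRMs gives the factor $EQ^2$, which we show is too large for short horizons.

**Borrowed techniques.** Placing nearly uniform transitions at the leaves of a tree, and decoding them from the planner's answers, follows Jin et al. (2020). Checking a long message against one secret symbol of a codeword is classical fingerprinting (Kushilevitz and Nisan, 1997). Exploration with $1/N$ bonuses comes from Ménard et al. (2021), and our total-variance arguments descend from Azar et al. (2017). Our compression lemma is a variance-sensitive form of the multiplicative-weights mechanism of Hardt and Rothblum (2010). We combine it with Dudley's chaining method.

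## 3 Problem Formulation

**Labeled MDPs with probabilistic reward machines.** The environment has observation set $\mathcal O$, action set $\mathcal A$, a fixed initial observation $o_1$ and an unknown time-homogeneous kernel $p(o'\mid o,a)$. A known labeling function $L:\mathcal O\times\mathcal A\times\mathcal O\to\Sigma$ takes values in a set of $E$ labels. With atomic propositions $\mathcal P$, one has $\Sigma=2^{\mathcal P}$.

A PRM $\mathcal R$ has a finite state set, an initial state $q_1$, a transition law $\tau(q'\mid q,\sigma)$ and rewards $\nu(q,\sigma,q')\in[0,1]$. At step $h\le H$, the agent plays $a_h$ and the environment moves to $o_{h+1}$. The machine reads $\sigma_h=L(o_h,a_h,o_{h+1})$, moves to $q_{h+1}\sim\tau(\cdot\mid q_h,\sigma_h)$ and pays $\nu(q_h,\sigma_h,q_{h+1})$.

We distinguish two modes.

- In the **visible** mode, a policy may use the machine's current and past states, as in the regret bound of Lin and Zhang.
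- In the **hidden** mode, a policy uses only observations and actions. The PRM then specifies a non-Markovian reward, as in their reward-free theorem.

In both modes the planner knows the machine's description. Let $J(\pi)$ be the expected return of $\pi$, and let $J^*$ be its maximum over the policies allowed in that mode.

**Definition 1.** For $1\le B\le Q$, let $\mathfrak R(Q,B)$ be the class of PRMs with at most $Q$ states in which each row $\tau(\cdot\mid q,\sigma)$ has at most $B$ nonzero entries. Set
$$
d=\begin{cases}EQ\min\{B,H\}&\text{in the visible mode},\\ EQ\min\{B,H^2\}&\text{in the hidden mode}.\end{cases}
$$

Thus $B=1$ gives all DRMs and $B=Q$ gives all PRMs.

**Definition 2.** A reward-free algorithm explores adaptively for $K$ episodes and outputs a map from machines to policies. It is *$(\epsilon,\rho)$-correct* for a class if, for every $p$, with probability at least $1-\rho$ the map assigns an $\epsilon$-optimal policy to every machine in the class.

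An *$\alpha$-approximate planner* takes a kernel and a reward and returns a policy within $\alpha$ of optimal for that kernel. We count episodes and make no claims about running time. Throughout, $c$ and $C$ are positive absolute constants, and $\lesssim$ hides an absolute constant.

## 4 Lower Bounds for Reward Machines

**Theorem 1 (Lower bound).** *Let $O,Q\ge C$, $A\ge2$, $E\ge3$, $1\le B\le Q$, $H\ge C\ln O$ and $0<\epsilon\le cH$. In either mode, there is a labeling function for which every $(\epsilon,1/3)$-correct algorithm for $\mathfrak R(Q,B)$ uses*
$$
K\ \ge\ c\,\frac{OA\min\{O,d\}H^2}{\epsilon^2\ln^3(OA)}
$$
*episodes.*

The idea is to use the machine as a lookup table. The environment draws a random address and spells it in labels, and the optimal value depends on the bit stored at that address.

- A DRM can store one bit in each of about $EQ$ rows.
- A row of a PRM can store $k$ bits, by being uniform over $k$ pairs (index, bit). Finding a given index takes about $k$ attempts, so $k$ can be almost $H$.
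- If the state is hidden, each index can hold a codeword of length almost $H$. The machine retrieves one secret symbol of it. The agent then writes out the whole message, and the machine checks the message against that symbol.

The next lemma summarizes the construction. For $f,f'\in\{0,1\}^D$, write $\operatorname{cor}(f,f')=\frac1D\sum_j(-1)^{f(j)+f'(j)}$.

**Lemma 1.** *Under the conditions of Theorem 1, there are a labeling function, integers $Z\ge OA/16$ and $D\gtrsim\min\{O,d\}/\ln^2O$, and a number $v\ge H/4$ with the following property. For each $\beta\in(0,1/2]$, there are kernels $p_\theta$ indexed by $\theta\in(\{0,1\}^D)^Z$ and machines $\mathcal R_f\in\mathfrak R(Q,B)$ indexed by $f\in\{0,1\}^D$ such that:*

1. *The kernels differ only at $Z$ observation-action pairs, and each episode makes at most one transition from these pairs. Pair $z$ leads to observation $e_{j,s}$, for $j\in[D]$ and $s\in\{0,1\}$, with probability*
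$$\frac{1+\beta(-1)^{s+\theta_z(j)}}{2D}.$$
2. *Under $p_\theta$ and $\mathcal R_f$, taking action $0$ first gives value $\frac v{16}(15+\frac34\beta)$. Every other first action has optimal value $\frac v{16}\big(15+\beta\max_z\operatorname{cor}(\theta_z,f)\big)$.*

The first actions of a correct planner therefore reveal about $ZD$ bits of $\theta$, while an episode supplies at most $\beta^2$ nats. The proofs are in Appendix B.

## 5 Learning Algorithms and Results

Let $\iota=\ln(3OAHK/\rho)$. Algorithms 1 and 2 below match Theorem 1. The exploration stage does not need to know $L$, $Q$, $B$ or the mode.

**Theorem 2 (Upper bound).** *Fix $L$, $Q$, $B$ and the mode. Run Algorithm 1, and then Algorithm 2 with an $\alpha$-approximate planner. With probability at least $1-\rho$, both of the following hold.*

*(a) The output is $(\epsilon+2\alpha)$-optimal for every machine in $\mathfrak R(Q,B)$, provided that*
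$$
K\ge C\left[\frac{OAdH^2\iota^5}{\epsilon^2}+\frac{O^2AH\iota^2}{\epsilon}\right].
$$

*(b) The output is $(\epsilon+\alpha)$-optimal for every non-Markovian reward with return in $[0,G]$, provided that $K\ge CO^2AG^2\iota^2/\epsilon^2$. With $G=H$, this includes all PRMs in both modes.*

**Corollary 1.** *Under the conditions of Theorem 1, let $\epsilon\le cH\min\{1,d/O\}$. For a worst-case labeling function, the least number of episodes used by an $(\epsilon,1/3)$-correct algorithm for $\mathfrak R(Q,B)$ is*
$$
\widetilde\Theta\!\left(\frac{OA\min\{O,d\}H^2}{\epsilon^2}\right).
$$

For the upper bound, take $\alpha=0$ and use (a) if $d\le O$ and (b) otherwise. Theorem 1 with $EQ\ge O$, after rescaling rewards, also shows that (b) is optimal up to logarithms.

For example, take $E$ constant, $Q=H^2$ and $O\ge H^4$. The three rows of the table then have $d$ of order $H^2$, $H^3$ and $H^4$. Also, DRMs need about $O/E$ states to be as hard as arbitrary rewards, whereas PRMs with long enough episodes need only about $\sqrt{O/E}$.

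In the rest of this section, rewards are rescaled so that returns lie in $[0,1]$.

### 5.1 Exploration stage

Let $\lambda=C_0O\iota$ for a large absolute constant $C_0$. Given visit counts $N(o,a)$, define the *novelty* of a trajectory by
$$
Y=\min\Big\{1,\ \sum_{h=1}^H\frac{\lambda}{N(o_h,a_h)}\Big\},\qquad 1/0=\infty .
$$
Let $\widehat p$ be the empirical kernel, defined arbitrarily at unvisited pairs. Write $\mathbb E^\pi$ and $\widehat{\mathbb E}^\pi$ for expectations under $p$ and $\widehat p$.

> **Algorithm 1 (Explore).** For $k=1,\dots,K$:
> 1. Compute $N$, $\widehat p$ and $Y$ from the first $k-1$ episodes.
> 2. Play a history-dependent policy $\pi_k$ that maximizes $\widehat{\mathbb E}^\pi Y$.

For the analysis, let $\chi_h$ be the indicator that $\sum_{t\le h}\lambda/N(o_t,a_t)\le1$. The *hybrid process* draws $o_{h+1}$ from $\widehat p$ if $\chi_h=1$ and from $p$ otherwise. Its expectation is $\widetilde{\mathbb E}^\pi$. The concentration event $\mathcal E$ is defined in Appendix A.

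**Lemma 2 (Simulation lemma).** *Assume $\mathcal E$, fix a policy $\pi$ and put $\widehat y=\widehat{\mathbb E}^\pi Y$. Let $X=\sum_{h=1}^{H+1}c_h$, where $c_h\ge0$ depends on the history through step $h$. Suppose that from every such history, the expectation of $\sum_{t\ge h}c_t$ under $p$ and $\pi$ is at most $v$. Then*
$$
\big|\widetilde{\mathbb E}^\pi X-\mathbb E^\pi X\big|\le0.3\sqrt{v\,\widehat y\,\mathbb E^\pi X}+0.06\,v\,\widehat y .
$$
*Moreover, $\widetilde{\mathbb E}^\pi Y=\widehat y$, and the hybrid and empirical expectations of any $[0,1]$-valued return differ by at most $\widehat y$.*

**Lemma 3.** *With probability at least $1-2\rho/3$, the event $\mathcal E$ holds and the final data satisfy*
$$
\max_\pi\widehat{\mathbb E}^\pi Y\le\zeta:=C\lambda OA\iota/K .
$$

The maximum covers policies that watch a machine, because a randomized history-dependent policy can simulate the machine itself.

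### 5.2 Planning stage

> **Algorithm 2 (Plan).** Given a reward, return the planner's output for that reward and the final empirical kernel $\widehat p$.

Fix a machine. We define an information state $x$, its optimal value $V(x)$ under $p$, and the value $W(x,a,o')$ given the next observation. Below, $\sigma=L(o,a,o')$.

In the visible mode, $x=(h,q,o)$ and $V=0$ at step $H+1$. With $r(q,\sigma)\in[0,1/H]$ denoting the mean reward, set
$$
W(x,a,o')=r(q,\sigma)+\sum_{q'}\tau(q'\mid q,\sigma)V(h+1,q',o').
$$

In the hidden mode, $x=(h,w,o)$, where $w$ is the word of labels read so far. Let $F(w)$ be the machine's expected total reward on a word of length $H$. Set $V(H+1,w,o)=F(w)$ and $W(x,a,o')=V(h+1,w\sigma,o')$.

In both modes, $V(x)=\max_a pW(x,a)$, where $p$ averages over $o'\sim p(\cdot\mid o,a)$. Write $\operatorname{Var}_p$ for the corresponding variance. The gap $g(x,a)=V(x)-pW(x,a)$ is nonnegative, and
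$$
\Delta(\pi):=J^*-J(\pi)=\mathbb E^\pi\sum_hg(x_h,a_h).
$$

The main step is to approximate the functions $W$ of all machines using a small set of vectors.

**Lemma 4 (Compression).** *Suppose $d\le O$ and $0<\gamma\le1/4$. There is a set $\mathcal N_\gamma\subset\mathbb R^{\mathcal O}$, independent of the data, with $\ln|\mathcal N_\gamma|\lesssim d\iota^2/\gamma^2$ and the following property. For every machine in $\mathfrak R(Q,B)$, there is a function $W^\gamma$ such that:*

1. *$W^\gamma(x,a,\cdot)\in\mathcal N_\gamma$ for all $(x,a)$, and $\|W^\gamma-W\|_\infty\lesssim\gamma$.*
2. *For every policy and every starting history, with sums taken over the remaining steps,*
$$
\mathbb E^\pi\sum_h\operatorname{Var}_p(W^\gamma-W)(x_h,a_h)\lesssim\gamma^2+\gamma\,\mathbb E^\pi\sum_hg(x_h,a_h).
$$

The first property alone would bound the variance sum by $H\gamma^2$ and lose a factor of $H$. The second property avoids this loss. Applying the lemma at all scales gives the following bound on the empirical value $\widehat J$.

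**Lemma 5.** *Suppose $d\le O$. With probability at least $1-\rho$, the conclusion of Lemma 3 holds and, for every machine in $\mathfrak R(Q,B)$ and every policy,*
$$
|\widehat J(\pi)-J(\pi)|\lesssim\sqrt{\frac{OAd\,\iota^5}{K}}+\sqrt{\zeta\,\Delta(\pi)}+\zeta .
$$

## 6 Conclusion

When data must serve every machine of a given size, the cost of exploration is polynomial in that size. Random transitions raise it by a factor of up to $H$, and hiding the machine's state raises it by up to another factor of $H$. Up to logarithms, it never exceeds the cost of preparing for all Markovian rewards.

Our bounds match for $\epsilon\le cH\min\{1,d/O\}$. For larger $\epsilon$, we do not know whether the term $O^2AH/\epsilon$ can be removed. Another open case is a machine whose state is revealed only occasionally.

## A Notation

**Histories.** Let $\mathcal F_h$ be the history available to the policy up to and including $a_h$, and let $\mathcal F_{H+1}$ be the complete history. Conditional expectations are defined at every history, including those of probability zero, by running the process forward from it.

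**High probability event.** Give each pair $(o,a)$ an i.i.d. sequence of next observations, consumed in order during exploration. Let $\widehat p$ be the empirical law of its first $N$ entries. The event $\mathcal E$ states that for every pair, every $1\le N\le KH$, and every $f:\mathcal O\to\mathbb R$ with values in an interval of length $v$,
$$
|(\widehat p-p)f|\le\sqrt{\delta\min\{\operatorname{Var}_pf,\operatorname{Var}_{\widehat p}f\}}+\delta v,
\qquad\delta=\frac{\lambda}{100N}.\tag{1}
$$

This event has probability at least $1-\rho/3$. Indeed, Bernstein's inequality and a union bound give
$$|\widehat p(o')-p(o')|\lesssim\sqrt{p(o')\iota/N}+\iota/N\quad\text{for all }o'.$$
This implies $p(o')\lesssim\widehat p(o')+\iota/N$, so the same bound holds with $\widehat p(o')$ under the root. Center $f$ at its mean under either law, sum over $o'$ and apply Cauchy–Schwarz. This gives (1) when $C_0$ is large enough.

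## B Proof of the Lower Bound

### B.1 Proof of Lemma 1

We may assume $Q\le O$. Otherwise, replace $Q$ by $O$ and $B$ by $\min\{B,O\}$. This shrinks the class and keeps $\min\{O,d\}=O$. Let $\Lambda=\lceil\log_2O\rceil$.

**Parameters.** We use integers $m,t\ge0$ and $E'\ge1$. We also use linear forms $\psi_1,\dots,\psi_R$ on $\mathbb F_2^M$, chosen in one of two ways.

- The *trivial code* has $M=R=1$ and $\psi_1(y)=y$.
- The *long code* has $M=2^t$ and $R=8M$, and each nonzero vector is mapped to $1$ by at least $R/4$ of the forms. Such forms exist, since by Hoeffding's inequality random forms fail with probability at most $2^Me^{-R/8}<1$.

Use the long code exactly when the mode is hidden and $B\ge8$. Put $D=E'2^{m+t}M$ and require
$$
R2^t\le\min\Big\{B,\frac Q{28}\Big\},\quad 2^t\le\frac H{16\Lambda},\quad 2^m\le\frac Q4,\quad E'\le E-1,\quad D\le\frac O{16\Lambda}.\tag{2}
$$

The choice $t=m=0$, $E'=1$ is feasible when $C$ is large. Increase $t$, then $m$, then $E'$, each as far as (2) allows. One increment multiplies $D$ by at most $4$. So if the last constraint ever blocks an increment, then $D\gtrsim O/\Lambda$.

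Otherwise, $E'2^m\gtrsim EQ$. Since $B\le Q$, we also have $2^tM\gtrsim\min\{B,H/\Lambda\}$ for the trivial code and $2^tM\gtrsim\min\{B,H^2/\Lambda^2\}$ for the long code. In the hidden mode with $B<8$, we have $d\le8EQ$. In every case, $D\gtrsim\min\{O,d\}/\Lambda^2$.

**The environment.** Name three of the labels $0,1,\#$, and choose $\Sigma'\subseteq\Sigma\setminus\{\#\}$ of size $E'$. Identify $[D]$ with the set of addresses
$$j=(u,\sigma,i,n)\in\{0,1\}^m\times\Sigma'\times\{0,1\}^t\times[M].$$

1. At $o_1$, action $0$ has label $1$ and leads to an absorbing observation. Every other action has label $0$ and leads to the root of a complete binary tree. The number of leaves is the power of two in $(O/16,O/8]$. Inside the tree, action $0$ moves left and the other actions move right, with label $0$.
2. The $Z$ special pairs are the leaf-action pairs. They have label $\#$ and the transition law stated in Lemma 1.
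3. Each $e_{j,s}$ lies on its own directed cycle of length $\ell=m+1+t\le2\Lambda$, whose labels spell $u\sigma i$. Every action follows the cycle, except that action $0$ at $e_{j,s}$ exits with label $\#$. One traversal of the cycle is a *lap*.
4. After the exit, the label is $0$ when the action is $0$ and is $1$ otherwise. The one exception is the $n$-th label after the exit, which is forced to be $s$.

The last stage needs only $2M+1$ observations, shared by all addresses: a countdown to position $n$ together with $s$, and one absorbing observation. The total number of observations is at most
$$2+O/4+2D\ell+2M+1\le2+O/4+7D\Lambda\le O.$$
Any remaining observations are unreachable. The labels do not depend on $\theta$ or $\beta$, and part 1 of the lemma holds.

**The machines.** Given $f$, let $f_{u,\sigma,i}=f(u,\sigma,i,\cdot)\in\mathbb F_2^M$. Only the sinks of $\mathcal R_f$ pay rewards, each at a constant rate per step.

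1. The initial state loops on $0$, moves to a *quit sink* on $1$, and moves to the *ready* state on $\#$.
2. From the ready state, the machine stores the next $m$ labels $u$. On the following label $\sigma$, it draws $(I,\kappa)$ uniformly from $\{0,1\}^t\times[R]$. It forgets $u$ and moves to the state $(I,\kappa,b)$, where $b=\psi_\kappa(f_{u,\sigma,I})$.
3. It compares the next $t$ labels with $I$, deleting each matched bit. After a mismatch, it counts down the rest of the lap and returns to the ready state. If all bits match, it is *loaded* and keeps $(\kappa,b)$ until it reads $\#$.
4. On $\#$, a ready machine enters a sink of rate $0$. A loaded machine reads the next $M$ labels $y$, adding the terms of $\psi_\kappa(y)$ to $b$ modulo $2$ as they arrive.
5. It then reads one more label. On $0$, it enters a sink of rate $7/8$. On $1$, it enters a sink of rate $1$ if the running bit is $0$, and the sink of rate $0$ otherwise.

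Unspecified transitions are deterministic and arbitrary. Only stage 2 is random, and it has $R2^t\le B$ successors. The number of states is at most
$$
2^{m+1}+2^{t+2}R+t+2R(M+1)+5\le Q/2+14R2^t\le Q .
$$
These terms count the stored prefixes of $u$, the comparison states, the countdown, the states for reading $y$, and the initial state with four sinks. Hence $\mathcal R_f\in\mathfrak R(Q,B)$.

**Values.** Every $e_{j,s}$ is reached with the same number $H'\ge H-\Lambda$ of steps remaining. Until the machine is loaded, each lap loads it independently with probability $2^{-t}$. An agent that exits after $k$ laps is paid for $(H'-k\ell-M-2)^+$ steps. Define
$$
v=\max\ \mathbb E\big[\mathbb I\{\text{loaded at exit}\}\,(H'-k\ell-M-2)^+\big],
$$
where the maximum is over the exit rules allowed in the mode. This number does not depend on $f$, $j$ or $s$.

Taking $k=2^t$ loads the machine with probability at least $1/2$. By (2), it leaves at least $H/2$ paid steps. Thus $H/4\le v\le H-1$.

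Suppose the machine is loaded at the exit, so that $I=i$. There are two cases.

- If $f(j)=s$, the agent can write $y=f_{u,\sigma,i}$ followed by $1$. It earns rate $1$.
- If $f(j)\ne s$, the forced bit makes $y\ne f_{u,\sigma,i}$. With the trivial code, the check always fails. With the long code, the mode is hidden, so given the agent's actions and the loading event, $\kappa$ is uniform. The check then passes with probability at most $3/4$. With either code, the best expected rate is exactly $7/8$.

The optimal value at $e_{j,s}$ is therefore $v\big(\frac78+\frac18\mathbb I\{f(j)=s\}\big)$. From pair $z$, the event $f(j)=s$ has probability $\frac12(1+\beta\operatorname{cor}(\theta_z,f))$. So pair $z$ has value $\frac v{16}(15+\beta\operatorname{cor}(\theta_z,f))$, and the agent can steer to any $z$.

Finally, set the rate of the quit sink so that its $H-1$ payments total $\frac v{16}(15+\frac34\beta)$. This rate lies in $[0,1]$, and part 2 follows. ∎

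### B.2 Proof of Theorem 1

Take $\beta=2^{10}\epsilon/H$, which is at most $1/2$ when $c$ is small. Let $\mathcal L$ be the set of $f$ for which the policy assigned to $\mathcal R_f$ starts with action $0$ with probability less than $1/2$. This set is a function of the data and the algorithm's random seed.

Suppose that $\max_z\operatorname{cor}(\theta_z,f)$ equals $1$ or is at most $1/2$. Then the two values in Lemma 1 differ by at least $v\beta/64\ge4\epsilon$, so an $\epsilon$-optimal policy makes the worse choice with probability at most $1/4$. Whenever the algorithm succeeds,
$$
\{\theta_z:z\in[Z]\}\subseteq\mathcal L\subseteq\{f:\max_z\operatorname{cor}(\theta_z,f)>1/2\}.\tag{3}
$$
By Hoeffding's inequality, the set on the right has at most $Z2^De^{-D/8}$ elements.

**Case $D\ge16\ln(OA)$.** Draw $\theta$ uniformly. Consider the event that $|\mathcal L|\le2^De^{-D/16}$ and every $\theta_z$ belongs to $\mathcal L$. By (3), it has probability at least $2/3$. If $\theta$ were independent of $\mathcal L$, its probability would be at most $e^{-ZD/16}$. The data-processing inequality therefore bounds the mutual information from below:
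$$
I(\theta;\mathcal L)\ge\frac23\cdot\frac{ZD}{16}-\ln2\gtrsim ZD .
$$

For an upper bound, compare with the kernel whose special transitions are uniform. Each special row of $p_\theta$ has $\chi^2$-divergence $\beta^2$ from uniform, and each episode makes at most one special transition. The chain rule for relative entropy gives $I(\theta;\mathcal L)\le K\beta^2$. Hence $K\gtrsim ZD/\beta^2$.

**Case $D<16\ln(OA)$.** Let every $\theta_z$ be the zero vector. Some pair $z$ is then used at most $K/Z$ times in expectation. Compare this instance with the one in which only $\theta_z$ is changed, to the all-ones vector $\mathbf 1$.

By (3), the event $\mathbf 1\in\mathcal L$ has probability at most $1/3$ in the first instance and at least $2/3$ in the second. The relative entropy between the two laws of the data is at most
$$\frac KZ\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3\beta^2K}{Z}.$$
Pinsker's inequality gives $K\gtrsim Z/\beta^2$.

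In both cases, $K\gtrsim ZD/(\beta^2\ln(OA))$. Substituting the values of $Z$, $D$ and $\beta$ proves the theorem. ∎

## C Proof of the Upper Bound

Returns lie in $[0,1]$ throughout this appendix.

### C.1 Proof of Lemma 2

Couple the hybrid and empirical processes so that they agree until the first step with $\chi_h=0$. If there is such a step, then $Y=1$ in both. This proves the last two claims.

Let $U_h=\mathbb E[\sum_{t\ge h}c_t\mid\mathcal F_h]\in[0,v]$, and define $\xi_h$ by
$$\widetilde{\mathbb E}[U_{h+1}\mid\mathcal F_h]=U_h-c_h+\xi_h.$$
Telescoping gives $\widetilde{\mathbb E}X-\mathbb EX=\widetilde{\mathbb E}\sum_h\xi_h$. It suffices to bound $\Xi=\widetilde{\mathbb E}\sum_h|\xi_h|$.

If $\chi_h=0$, then $\xi_h=0$. Otherwise, $\xi_h$ is $\widehat p-p$ applied to the conditional mean of $U_{h+1}$ given the next observation. Put $\delta_h=\chi_h\lambda/(100N(o_h,a_h))$, with $\delta_h=0$ when $\chi_h=0$. By (1) and Jensen's inequality,
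$$
|\xi_h|\le\sqrt{\delta_h\,\widetilde{\operatorname{Var}}(U_{h+1}\mid\mathcal F_h)}+\delta_hv .
$$
Since $U_{H+1}=c_{H+1}\le v$, Lemma 6 gives
$$
\widetilde{\mathbb E}\sum_h\widetilde{\operatorname{Var}}(U_{h+1}\mid\mathcal F_h)\le2v(\widetilde{\mathbb E}X+\Xi)\le2v(\mathbb EX+2\Xi).
$$
Let $z=\widetilde{\mathbb E}\sum_h\delta_h$, so that $z\le\widehat y/100$. By Cauchy–Schwarz,
$$
\Xi\le\sqrt{2vz(\mathbb EX+2\Xi)}+vz\le\sqrt{2vz\,\mathbb EX}+\Xi/2+3vz .
$$
Thus $\Xi\le3\sqrt{vz\,\mathbb EX}+6vz$, as required. ∎

### C.2 Proof of Lemma 3

Assume $\mathcal E$. Apply Lemma 2 with $X=c_{H+1}=Y$ and $v=1$. Writing $y=\mathbb E^\pi Y$, we get $|y-\widehat y|\le0.15y+0.21\widehat y$. So $y$ and $\widehat y$ are within a factor of $2$ of each other.

Use the subscript $k$ for quantities computed before episode $k$. Counts only increase, so $Y_{K+1}\le Y_k$ on every trajectory. For every $\pi$ and $k\le K$,
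$$
\widehat{\mathbb E}^\pi_{K+1}Y_{K+1}\le2\,\mathbb E^\pi Y_k\le4\,\widehat{\mathbb E}_k^{\pi}Y_k\le4\,\widehat{\mathbb E}_k^{\pi_k}Y_k\le8\,\mathbb E^{\pi_k}Y_k .\tag{4}
$$

Let $\overline Y_k$ be the realized novelty of episode $k$. Fix a pair and let $n_k=N_{k+1}-N_k$ be its number of visits in that episode. Once $N_k\ge1$,
$$\min\{1,\lambda n_k/N_k\}\le\lambda\log_2(N_{k+1}/N_k).$$
The episode of the pair's first visit contributes at most $1$. Summing over episodes and pairs gives $\sum_k\overline Y_k\le\lambda OA(1+\log_2(KH))$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(\frac12\mathbb E^{\pi_i}Y_i-\overline Y_i)$ is a supermartingale. With probability at least $1-\rho/3$,
$$\sum_k\mathbb E^{\pi_k}Y_k\le2\sum_k\overline Y_k+2\ln(3/\rho)\lesssim\lambda OA\iota.$$
Averaging (4) over $k$ completes the proof. ∎

### C.3 Proof of Lemma 4

Since $d\le O$, we have $\ln(EQ)\le\iota$. Take the state set to be $[Q]$, with $q_1=1$. We give three constructions, whose sizes scale with $EQB$, $EQH$ and $EQH^2$. In each mode, use the smaller of the two that apply.

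**Rounding: the factor $EQB$ in both modes.** Let $n_0=\lceil QH^2/\gamma\rceil$. Round each row of $\tau$ to a distribution whose entries are multiples of $1/n_0$, without enlarging its support. Each row moves by at most $\gamma/H^2$ in total variation. Round the mean rewards down to the same grid.

By coupling, every policy's value changes by at most $2\gamma/H$. In the visible mode, let $W^\gamma$ be the function $W$ of the rounded machine.

In the hidden mode, $W$ depends on the prefix $w$ only through two quantities: the expected reward already earned on $w$, and the law of the machine's state after $w$. Round these to the grid as well. This adds an error of at most $2\gamma/H$.

In both modes, $\|W^\gamma-W\|_\infty\le4\gamma/H$, which gives both error bounds. There are at most $(Q(n_0+1))^B$ choices for each row. Counting rows, rewards, state laws, earned rewards and indices $(h,q,o,a)$ gives $\ln|\mathcal N_\gamma|\lesssim EQB(\iota+\ln(1/\gamma))$.

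**Corrections: the factor $EQH$ in the visible mode.** Round $r$ down to a multiple $r'$ of $\gamma/H$. Give each row $(q,\sigma)$ its own copy of the procedure in Lemma 7, and write $\operatorname{ans}_{q,\sigma}$ for its answers. Starting from $V'=0$ at step $H+1$, run backward induction in a fixed order:
$$
W^\gamma(x,a,o')=r'(q,\sigma)+\operatorname{ans}_{q,\sigma}\big(V'(h+1,\cdot,o')\big),\qquad V'(x)=\max_apW^\gamma(x,a).
$$
Each answer is an average of its query, so all values remain in $[0,1]$. There is one query for each $(h,q,\sigma,o')$, hence $S=HQEO$ queries.

The whole computation is determined by $p$, $L$, $r'$ and the list of corrections. By Lemma 7, the list has at most $4EQH\ln Q/\gamma^2$ entries. Each entry specifies a query, a sign and a grid point, so it has at most $2(H+1)S$ possible values. The logarithm of the number of possible computations is therefore
$$
\lesssim EQH\ln(2Q)\ln(2HS)/\gamma^2 .\tag{5}
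$$
Including the choice of $(x,a)$ gives $\ln|\mathcal N_\gamma|\lesssim EQH\iota^2/\gamma^2$.

It remains to bound the error. Let $\xi=W^\gamma-r-\tau V'$, where $\tau$ averages over the next machine state. Lemma 7 gives
$$|\xi|\le\gamma(\operatorname{Var}_\tau V'+2/H)\le3\gamma.$$
Fix a policy and a starting history, and let $\Xi=\mathbb E\sum_h|\xi(x_h,a_h,o_{h+1})|$. Because $r\ge0$,
$$\mathbb E[V'(x_{h+1})\mid\mathcal F_h]\le V'(x_h)+p|\xi|(x_h,a_h).$$
Lemma 6, applied to $1-V'$, bounds the expected sum of conditional variances of $V'(x_{h+1})$ by $1+2\Xi$. By the law of total variance, this also bounds $\mathbb E\sum_h\operatorname{Var}_\tau V'$. Hence $\Xi\le\gamma(3+2\Xi)$, and so $\Xi\le6\gamma$.

By telescoping, every policy has value at most $V'+6\gamma$, and the policy that is greedy for $W^\gamma$ has value at least $V'-6\gamma$. Thus $\phi=V'-V$ satisfies $|\phi|\le6\gamma$. Since $W^\gamma-W=\xi+\tau\phi$, we obtain $\|W^\gamma-W\|_\infty\le9\gamma$.

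For the second property, note that
$$
\mathbb E[\phi(x_{h+1})\mid\mathcal F_h]=p(W^\gamma-W-\xi)\le\phi(x_h)+g(x_h,a_h)+p|\xi| .
$$
Lemma 6, applied to $6\gamma-\phi$, gives
$$
\mathbb E\sum_h\operatorname{Var}(\phi(x_{h+1})\mid\mathcal F_h)\le(12\gamma)^2+24\gamma\Big(\mathbb E\sum_hg+6\gamma\Big).
$$
Finally,
$$\operatorname{Var}_p(W^\gamma-W)\le2p\xi^2+2\operatorname{Var}(\phi(x_{h+1})\mid\mathcal F_h),$$
and $\mathbb E\sum_hp\xi^2\le3\gamma\Xi\le18\gamma^2$. The second property follows.

**Corrections: the factor $EQH^2$ in the hidden mode.** Consider an auxiliary environment with one action, whose observations are the words of length at most $H$. The word $\sigma w$ moves to $w$ with label $\sigma$, and the empty word loops. At step $1$, the value of a word $w$ of length $H$ is $F(w)$.

Apply the preceding construction to this environment. It produces a function $F':\Sigma^H\to[0,1]$ with $\|F'-F\|_\infty\le6\gamma$. Now $S\le HQE(H+1)E^H$. By (5), the logarithm of the number of possible functions $F'$ is $\lesssim EQH^2\iota^2/\gamma^2$.

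In the real environment, let $V'$ and $W^\gamma$ be the optimal values for the terminal reward $F'$. The choice of $(x,a)$ adds at most $CH\iota$ to $\ln|\mathcal N_\gamma|$. Both $\phi=V'-V$ and $W^\gamma-W$ are bounded by $6\gamma$ in absolute value. Moreover, $(W^\gamma-W)(x_h,a_h,o_{h+1})=\phi(x_{h+1})$ and
$$\mathbb E[\phi(x_{h+1})\mid\mathcal F_h]\le\phi(x_h)+g(x_h,a_h).$$
Lemma 6, applied to $6\gamma-\phi$, gives the second property. ∎

### C.4 Proof of Lemma 5

Let $\gamma_j=2^{-j}$ and $n=\lceil\frac12\log_2\lambda\rceil\lesssim\iota$. For each machine, put
$$W_1=0,\qquad W_j=W^{\gamma_j}\ \ (2\le j\le n),\qquad W_{n+1}=W.$$
The increments $\Gamma_j=W_{j+1}-W_j$ sum to $W$ and satisfy $\|\Gamma_j\|_\infty\lesssim\gamma_j$.

**Concentration.** Let $d_j=\min\{\lambda,d\iota^2/\gamma_j^2\}$. We claim that on $\mathcal E$, outside a further event of probability $\rho/3$,
$$
|(\widehat p-p)\Gamma_j|(x,a)\lesssim\sqrt{\frac{d_j\operatorname{Var}_p\Gamma_j(x,a)}{N(o,a)}}+\frac{\gamma_jd_j}{N(o,a)}\tag{6}
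$$
for all machines, all $j$ and all $(x,a)$ with $N(o,a)\ge1$.

If $d_j=\lambda$, this follows from (1). That case includes $j=n$. Otherwise, Lemma 4 places $\Gamma_j(x,a,\cdot)$ in a data-independent set whose log-cardinality is $\lesssim d_j$. Apply Bernstein's inequality with a union bound over this set, the pairs, the counts and $j$.

From now on, assume (6) and the conclusion of Lemma 3. The rest of the argument is deterministic, so it covers machines and policies chosen from the data.

**Variance sums.** Fix a machine and a policy, and write $\Delta=\Delta(\pi)$. Let $X_j=\sum_h\operatorname{Var}_p\Gamma_j(x_h,a_h)$.

The process $V(x_h)$ is a supermartingale in $[0,1]$, and $0\le r\le1/H$. So Lemma 6 gives $\mathbb E\sum_h\operatorname{Var}_pW\lesssim1$ from every history. Together with Lemma 4, this yields $\mathbb EX_j\lesssim\gamma_j^2+\gamma_j\Delta$ for all $j\ge1$.

From any history, the expected sum of the remaining gaps is at most $1$. The expected remaining part of $X_j$ is therefore $\lesssim\gamma_j$. Lemma 2 gives
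$$
\widetilde{\mathbb E}X_j\lesssim\gamma_j^2+\gamma_j(\Delta+\zeta).
$$

**Chaining.** We have $\widetilde{\mathbb E}\sum_h\chi_h/N(o_h,a_h)\le\zeta/\lambda$. By (6) and Cauchy–Schwarz,
$$
\begin{aligned}
\widetilde{\mathbb E}\sum_h\chi_h|(\widehat p-p)\Gamma_j|
&\lesssim\sqrt{\frac{d_j\zeta}{\lambda}\big(\gamma_j^2+\gamma_j(\Delta+\zeta)\big)}+\frac{\gamma_jd_j\zeta}{\lambda}\\
&\lesssim\sqrt{\frac{d\iota^2\zeta}{\lambda}}+\sqrt{\gamma_j}\,\big(\sqrt{\zeta\Delta}+\zeta\big).
\end{aligned}
$$
The second line uses $d_j\gamma_j^2\le d\iota^2$ for the first term and $d_j\le\lambda$ for the others. Sum over $j$ and use $\zeta/\lambda\lesssim OA\iota/K$ to get
$$
\widetilde{\mathbb E}\sum_h\chi_h|(\widehat p-p)W|\lesssim\sqrt{OAd\iota^5/K}+\sqrt{\zeta\Delta}+\zeta .\tag{7}
$$

Let $\widetilde J$ be the value in the hybrid process. Telescoping $V$ gives
$$
\widetilde J(\pi)-J(\pi)=\widetilde{\mathbb E}\sum_h\chi_h(\widehat p-p)W-\Big(\widetilde{\mathbb E}\sum_hg-\mathbb E\sum_hg\Big).
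$$
The first term is bounded by (7). By Lemma 2 with $v=1$, the term in parentheses has absolute value $\lesssim\sqrt{\zeta\Delta}+\zeta$. The same lemma gives $|\widehat J(\pi)-\widetilde J(\pi)|\le\zeta$. ∎

### C.5 Proof of Theorem 2

Let $\widehat\pi$ be the output and $\pi^*$ an optimal policy. Write $\epsilon'$ and $\alpha'$ for the rescaled accuracies. We may assume $\epsilon'\le1$. The planner's guarantee implies
$$
\Delta(\widehat\pi)\le\alpha'+|\widehat J(\pi^*)-J(\pi^*)|+|\widehat J(\widehat\pi)-J(\widehat\pi)| .\tag{8}
$$

For (b), apply Lemma 2 with $X=c_{H+1}$ equal to the expected return given the complete history. With Lemma 3, this gives $|\widehat J-J|\lesssim\sqrt\zeta+\zeta$ for every reward and every policy. Since $\zeta\lesssim O^2A\iota^2/K$, the stated $K$ makes this error at most $\epsilon'/2$. Now use (8).

For (a), the case $d>O$ follows from (b). Otherwise, Lemma 5, (8) and $\Delta(\pi^*)=0$ give
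$$
\Delta(\widehat\pi)\le\alpha'+C\big(\sqrt{OAd\iota^5/K}+\zeta\big)+C\sqrt{\zeta\Delta(\widehat\pi)} .
$$
The last term is at most $\Delta(\widehat\pi)/2+C^2\zeta/2$. After rearranging, the stated $K$ gives $\Delta(\widehat\pi)\le2\alpha'+\epsilon'$. ∎

## D Technical Lemmas

**Lemma 6 (Total variance).** *Let $u_h\in[0,v]$ and $c_h\ge0$ be adapted processes with $\mathbb E[u_{h+1}\mid\mathcal F_h]\ge u_h-c_h$. Then*
$$
\mathbb E\sum_{h\le H}\operatorname{Var}(u_{h+1}\mid\mathcal F_h)\le\mathbb Eu_{H+1}^2+2v\,\mathbb E\sum_{h\le H}c_h .
$$

*Proof.* We have
$$(\mathbb E[u_{h+1}\mid\mathcal F_h])^2\ge((u_h-c_h)^+)^2\ge u_h^2-2vc_h.$$
So the $h$-th variance is at most $\mathbb E[u_{h+1}^2\mid\mathcal F_h]-u_h^2+2vc_h$. Sum over $h$. ∎

**Lemma 7 (Few corrections suffice).** *Let $\tau$ be a distribution on $[Q]$ and let $0<\gamma\le1/4$. Maintain a distribution $\mu$, initially uniform. Given a query $f:[Q]\to[0,1]$, repeat the following correction while*
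$$|\tau f-\mu f|>\gamma(\operatorname{Var}_\tau f+1/H):$$

- *Choose $b\in\{0,1/H,\dots,1\}$ nearest to $\tau f$, and choose $\eta=\pm\gamma/2$ with the sign of $\tau f-\mu f$.*
- *Replace $\mu$ by the distribution proportional to $\mu\cdot(1+\eta(f-b))$.*

*Then answer $\mu f$. Over any sequence of queries, even an adaptive one, at most $4H\ln Q/\gamma^2$ corrections are made. The answers can be reproduced without knowing $\tau$, from the queries and the time, sign and grid point of each correction.*

*Proof.* The last statement is immediate from the update rule. For the count, use $y-y^2\le\ln(1+y)\le y$, valid for $|y|\le1/2$. A correction decreases $\mathrm{KL}(\tau\,\|\,\mu)$ by
$$
\begin{aligned}
\tau\ln\big(1+\eta(f-b)\big)-\ln\big(1+\eta(\mu f-b)\big)
&\ge\eta(\tau f-\mu f)-\eta^2\big(\operatorname{Var}_\tau f+(\tau f-b)^2\big)\\
&\ge\Big(\frac{\gamma^2}2-\frac{\gamma^2}4\Big)\Big(\operatorname{Var}_\tau f+\frac1H\Big)\\
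&\ge\frac{\gamma^2}{4H}.
\end{aligned}
$$
The divergence starts at no more than $\ln Q$ and is never negative. ∎
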